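# The Sharp Exponent for Box-Shaped Basins of Smooth Value Functions, with Communication Bounds for Decomposition-Based Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition methods for global optimization minimize each block over its *private variables* and search only the space of *coupling variables*. We study how complicated the resulting value function can be. Consider a box-constrained block with $n$ coupling variables, $m$ private variables and bounded derivatives up to an integer order $r\ge3$, where $n,m,r$ are fixed. We prove that the largest number of disjoint axis-parallel boxes in which its value function dips $\epsilon$ below the boundary values is $\epsilon^{-\theta+o(1)}$, and we give $\theta$ for all $n,m,r$ by an explicit max–min formula. For $m\le n$ it equals $(n+m)/r-2m/r^2$, and for $n=1$ it has a closed form in binomial coefficients. It reaches the exponent $n/2$ of general semiconcave functions exactly when $m\ge n(r-1)$. The same exponent bounds from below the metric entropy of value functions and the communication that a fixed number $K\ge2$ of blocks need to find their joint minimum. We also construct reduced models that improve both classical upper bounds when $1\le m<1+n(r-2)/2$. For $n=m=1$ the bounds meet, and entropy and communication have the exact exponent $2(r-1)/r^2$.

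## 1 Introduction

### 1.1 Background

Many large nonconvex problems are sums of blocks that share a few variables. Fasiku and Tang [1] recently proposed a two-layer branch-and-bound method for black-box problems of this kind. The inner layer partitions the private domain of each block, fits polynomial models and minimizes them over the private variables. The outer layer receives the lower envelopes of these reduced models and branches on the coupling variables alone.

The benefit of such a scheme depends on how much of the private dimension reappears in the outer problem. Minimizing over private variables creates kinks and transfers local minima from the private space to the coupling space. For blocks that only have Lipschitz gradients, as assumed in [1], the worst case is that of a general semiconcave function. The test problems of [1], however, are built from polynomials, trigonometric functions and solutions of smooth differential equations. This work asks how much of that additional smoothness survives the elimination.

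### 1.2 Problem Description

Fix integers $n\ge1$, $m\ge0$ and $r\ge3$, and put $d=n+m$. Let $\mathcal F$ be the set of $f\in C^r([0,1]^n\times[0,1]^m)$ whose partial derivatives of orders $0,\dots,r$ are bounded by one in absolute value. The *value function* of $f$ is
$$v_f(s)=\min_{x\in[0,1]^m}f(s,x).$$
For blocks $f_1,\dots,f_K\in\mathcal F$, the outer problem is
$$\min_{s\in[0,1]^n}\ \sum_{k=1}^K v_{f_k}(s).\tag{1}$$

We use three measures of complexity.

- An *$\epsilon$-basin* of $v$ is a closed axis-parallel box $U\subseteq[0,1]^n$ with $\min_{\partial U}v\ge\min_Uv+\epsilon$. Let $\mathsf N(\epsilon)$ be the largest number of $\epsilon$-basins with disjoint interiors of any $v_f$ with $f\in\mathcal F$. For $n=1$ this counts the interior local minima of depth at least $\epsilon$.
- Let $\mathsf H(\epsilon)$ be the binary logarithm of the number of uniform-norm balls of radius $\epsilon$ needed to cover $\{v_f:f\in\mathcal F\}$. This is the number of bits needed to store a reduced model.
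- Fix $K\ge2$ and give each $f_k$ to a separate agent, with unlimited local evaluation and computation. Let $\mathsf C(\epsilon)$ be the least worst-case number of bits that the agents must exchange to find the value of (1) within $\epsilon$, with probability at least $2/3$.

### 1.3 Relevant Literature

Branching only on coupling variables is also used in two-stage stochastic programming [2]. Robertson, Cheng and Scott [3] showed that nonsmooth value functions limit the convergence order of such methods. The number of evaluations needed to certify a global optimum is studied in [4, 5], and the communication complexity of convex optimization goes back to [6].

Two classical upper bounds apply to the quantities above. The first ignores the elimination. The class $\mathcal F$ has entropy of order $\epsilon^{-d/r}$ [7], and its members have $O(\epsilon^{-d/r})$ local minima of depth $\epsilon$ (see [8]). The second ignores smoothness beyond order two. Value functions are semiconcave, which gives the order $\epsilon^{-n/2}$ [9, 10]. Blocks independent of $x$ give the lower bound $\epsilon^{-n/r}$.

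The closest earlier work concerns extrema of smooth families. Rockafellar [11] showed that, over arbitrary compact index sets, smoothness beyond order two does not restrict the resulting function. Yomdin [12] showed that it does when the index is a finite-dimensional variable; see also [13]. His estimates are governed by the total dimension $d$. We are not aware of an earlier sharp exponent lying strictly between $n/r$ and $\min\{n/2,d/r\}$.

Our upper bound on basins combines Yomdin's quantitative Sard method [13, 14] with the sliding-paraboloid argument of elliptic theory [15]. Our lower bound uses Whitney's extension operator [16] on a Cantor-type set, in the spirit of Whitney's example [17].

### 1.4 Summary of Contributions

For $\tau\in[0,1]^d$ and $t\in[0,1]$, define
$$g_i(t)=\frac r2(1-t)-\frac{r-2}2\,|t-\tau_i|,\qquad G_\tau(t)=\max_{I\subseteq\{1,\dots,d\},\ |I|\le n}\ \sum_{i\in I}g_i(t),$$
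where $I$ may be empty. Put
$$\Psi_\tau(t)=\sum_{i=1}^d\min\{t,\tau_i\}+G_\tau(t),\qquad \theta=\theta(n,m,r)=\frac1r\,\max_{\tau}\,\min_{t}\,\Psi_\tau(t).\tag{2}$$

**1. The exact basin exponent in all dimensions.** We prove that $\mathsf N(\epsilon)=\epsilon^{-\theta+o(1)}$ for all fixed $n,m,r$ (Theorem 1).

**2. Closed forms and a sharp threshold.** We show (Proposition 3) that $\theta=d/r-2m/r^2$ for $m\le n$, and that
$$\theta(1,m,r)=\frac12-\frac{r-2}{2r}\cdot\frac{\binom{r-2}{m}}{\sum_{j=0}^m\binom{r-1}{j}}.\tag{3}$$
Moreover, $\theta=n/2$ if and only if $m\ge n(r-1)$.

**3. Bounds on model size and communication.** Both $\mathsf H(\epsilon)$ and $\mathsf C(\epsilon)$ lie between $\epsilon^{-\theta+o(1)}$ and $\epsilon^{-\bar\theta-o(1)}$ (Theorem 2), where
$$\bar\theta=\min\Big\{\frac n2,\ \frac{d-u}{r}\Big\},\qquad u=\frac{2m}{n(r-2)+2}.\tag{4}$$
The exponents agree for $n=m=1$, which is the block structure of all four CUTEst benchmarks in [1]. They also agree for $m=0$ and for $m\ge n(r-1)$. In the remaining cases we do not determine the exponents of $\mathsf H$ and $\mathsf C$.

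Section 2 collects the tools, and Section 3 describes the construction of reduced models. Section 4 proves the main results. Section 5 tabulates the exponents, and Section 6 concludes.

## 2 Preliminaries

The letters $c,C$ denote positive constants depending only on $n,m,r$. Further dependence is shown by subscripts. Cubes and boxes are closed, and $z=(s,x)$.

### 2.1 Value Functions

In the upper bounds we first substitute $(1-\cos\pi x_i)/2$ for each $x_i$. This leaves $v_f$ unchanged and multiplies the derivative bounds by a constant. Afterwards $f$ is defined for all $x\in\mathbb R^m$, and every minimizer over $[0,1]^m$ is a minimizer over $\mathbb R^m$. In particular, $\nabla_xf=0$ on
$$\Gamma=\{(s,x)\in[0,1]^d:f(s,x)=v_f(s)\}.$$

We also use the following form of *Dudley's theorem* [9]. Let $w$ be a pointwise minimum of functions on $[0,1]^n$ with $C^2$ norm at most $M$, and let $0<\gamma\le1$. Then $w$ is within $\gamma$ of a minimum of at most $C_M\gamma^{-n/2}$ quadratics with coefficients bounded by $C_M$. This is polyhedral approximation of the concave Lipschitz function $w-nM|s|^2$.

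### 2.2 Semialgebraic Covering Estimates

A semialgebraic set has *bounded complexity* if its ambient dimension and the number and degrees of its defining polynomials are at most $C$. The coefficients are unrestricted. By the entropy bound in terms of Vitushkin variations [13, Ch. 3], a compact set $E\subset\mathbb R^q$ of bounded complexity meets at most
$$C\Big(1+\sum_{k=1}^q\gamma^{-k}\sup_\pi\operatorname{vol}_k\pi(E)\Big)\tag{5}$$
cubes of any grid of side $\gamma$. Here $\pi$ ranges over orthogonal projections onto $k$-dimensional subspaces.

The first lemma is a version of Yomdin's quantitative Sard theorem.

**Lemma 1 (Covering from singular values).** *Let $Z\subset\mathbb R^p$ be compact and of bounded complexity. Let $\Phi:\mathbb R^p\to\mathbb R^p$ and $\Xi:\mathbb R^p\to\mathbb R^q$, $q\le p$, be polynomial maps of bounded degree, with $\Phi(Z)\subseteq[-1,1]^p$. Suppose that on $Z$ the matrix $D\Phi$ is invertible and the ordered singular values of $D\Xi\,(D\Phi)^{-1}$ are at most $\sigma_1\ge\dots\ge\sigma_q$. Then $\Xi(Z)$ meets at most $C\prod_i\max\{1,\sigma_i/\gamma\}$ cubes of any grid of side $\gamma$.*

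**Lemma 2 (Large sublevel sets).** *There is a constant $C_*$, independent of the integer $B\ge2$, with the following property. Divide $[0,1]^k$, $k\le d$, into $B^k$ equal subcubes. Let $p$ be a polynomial of degree less than $r$. If $\{|p|\le a\}$ meets more than $C_*B^{k-1}$ subcubes, then $\|p\|_{C^2([0,1]^k)}\le C_B\,a$.*

Both lemmas are proved in Appendix A.

## 3 Proposed Algorithm

A *patch* consists of a box $Q_s\times Q_x$ and a polynomial $P$ of degree less than $r$. It represents the function $s\mapsto\min_{x\in Q_x}P(s,x)$ on $Q_s$. A *reduced model* is the lower envelope of finitely many patches, like the block envelope in [1]. Using one Taylor polynomial on each cube of side $h=\epsilon^{1/r}$ gives accuracy $O(\epsilon)$ with about $\epsilon^{-d/r}$ patches.

Algorithm 1 uses fewer patches. If $\Gamma$ is sparse in a cube, most subcubes are discarded. If $\Gamma$ is spread through the cube, then $f$ is nearly independent of $x$ there, and the cube can be merged with others over the same coupling region. The algorithm is run locally by one agent, who may compute $\Gamma$. We bound the size of its output, not its running time.

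> **Algorithm 1: Construction of a Reduced Model**
>
> **Input:** a block $f$, an accuracy $\epsilon=h^r$, an integer $B\ge2$, and an initial side $\rho_0\ge h$ that is a power of $1/B$.
>
> 1. Set $\rho=\rho_0$, and declare all grid cubes of side $\rho$ in $[0,1]^d$ *live*.
> 2. While $\rho>h$:
>    - (a) Divide each live cube $Q=Q_s\times Q_x$ into $B^d$ subcubes. Call $Q$ *rich* if $\Gamma$ meets more than $C_*B^{d-1}$ of them.
>    - (b) The *pattern* of a rich cube $Q$ is the set of those of the $B^n$ subcubes of $Q_s$ that meet the projection of $\Gamma\cap Q$. Group rich cubes with the same $Q_s$ and the same pattern into a *cluster*.
>    - (c) For each cluster, let $w(s)$ be the minimum of $f(s,x)$ over its cubes. Output patches over $Q_s$ that approximate $w$ within $\epsilon$, as in Lemma 5 below.
>    - (d) Replace the live cubes by those subcubes of the non-rich cubes that meet $\Gamma$. Set $\rho\leftarrow\rho/B$.
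> 3. Output each remaining live cube with its Taylor polynomial of degree $r-1$.

## 4 Theoretical Analysis

We first prove matching upper and lower bounds on the number of basins. We then evaluate the exponent and analyze Algorithm 1.

### 4.1 Upper Bound on the Number of Basins

Make the substitution of Section 2.1. After dividing $f$ and $\epsilon$ by a constant, we may assume that all derivatives up to order $r$ are bounded by one and that $\|\nabla^2f\|\le1/2$. Put $h=\epsilon^{1/r}$ and assume $h\le1/2$.

The Hessian at the bottom of a basin may be degenerate. We therefore work at points where a paraboloid touches $f$ from below.

**Lemma 3 (Contact points).** *Suppose that $v_f$ has $N\ge1$ $\epsilon$-basins with disjoint interiors. Then there are an $n\times d$ matrix $L$ and numbers $A_i=h^{(r-2)\tau_i}$, $\tau\in[0,1]^d$, with the following property. Call a symmetric matrix $H$ admissible if $H\succeq L^\top L$ and its $i$th largest eigenvalue lies in $[A_i,2A_i]$ for each $i$. Let $\Sigma$ be the set of $(z,\eta)\in[0,1]^d\times\mathbb R^n$ such that*
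$$|\eta|\le\sqrt\epsilon,\qquad\nabla f(z)=L^\top\eta,\qquad\nabla^2f(z)+h^{r-2}I\ \text{ is admissible}.$$
*Then*
$$\operatorname{vol}_n\{Lz-\eta:(z,\eta)\in\Sigma\}\ \ge\ \frac{c\,N\,\epsilon^{n/2}}{\log^{n+d}(1/\epsilon)}.$$

*Proof.* The function $v_f$ is $1$-Lipschitz in each coordinate, so every side of a basin has length between $\epsilon$ and $1$. Hence there are $\ell_1,\dots,\ell_n$ such that at least $cN/\log^n(1/\epsilon)$ basins have their $j$th side in $[\ell_j/2,\ell_j]$ for all $j$. Put
$$S=\sqrt{\epsilon/n}\ \operatorname{diag}(1/\ell_1,\dots,1/\ell_n),\qquad L(s,x)=Ss.$$

Let $U$ be one of these basins and let $y\in U$. Then $|S(s-y)|^2\le\epsilon$ for $s\in U$. Minimize
$$f(s,x)-\tfrac12|S(s-y)|^2$$
over $U\times\mathbb R^m$. The minimum is at most $\min_Uv_f$, whereas every value with $s\in\partial U$ is at least $\min_Uv_f+\epsilon/2$. So there is a minimizer $z=(s,x)\in[0,1]^d$ with $s$ interior to $U$.

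Put $\eta=S(s-y)$. The optimality conditions give $\nabla f(z)=L^\top\eta$ and $\nabla^2f(z)\succeq L^\top L$. Also $Lz-\eta=Sy$. As $U$ and $y$ vary, the points $Sy$ fill boxes with disjoint interiors, each of volume at least $c\epsilon^{n/2}$.

The eigenvalues of $\nabla^2f(z)+h^{r-2}I$ lie in $[h^{r-2},1]$. They therefore fall into at most $C\log^d(1/\epsilon)$ dyadic classes $(A_1,\dots,A_d)$. Choose the class with the largest image volume. ∎

The next lemma uses one spectrum to control both the spread of the contact points and the volume of the basins they serve.

**Lemma 4 (Local estimates).** *Let $Q\subseteq[0,1]^d$ be a cube of side $\rho=h^t$, $0\le t\le1$, and let $\Sigma_Q=\{(z,\eta)\in\Sigma:z\in Q\}$.*

*(i) For $\gamma\ge h$, the number of cubes of a grid of side $\gamma$ that meet $\{z:(z,\eta)\in\Sigma_Q\}$ is at most*
$$C\prod_{i=1}^d\max\Big\{1,\ \frac\rho\gamma\min\Big\{1,\frac{\rho^{r-2}}{A_i}\Big\}\Big\}.$$

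*(ii) The set $\{Lz-\eta:(z,\eta)\in\Sigma_Q\}$ has volume at most $C\epsilon^{n/2}h^{-G_\tau(t)}$.*

*Proof.* Let $P$ be the Taylor polynomial of $f$ of degree $r-1$ at the center $z_Q$. Put $\lambda=C_0\rho^{r-2}$, where the constant $C_0\ge2$ is so large that
$$\|\nabla^2f+h^{r-2}I-\nabla^2P\|\le\lambda/2\quad\text{on }Q.$$
Define the polynomial map
$$\Phi(z,\eta)=(\Phi_1,\Phi_2)=\Big(\frac{\nabla P(z)+\lambda(z-z_Q)-L^\top\eta}{C_1\lambda\rho},\ \frac\eta{\sqrt\epsilon}\Big).$$
Since $|\nabla f-\nabla P|\le C\rho^{r-1}$ on $Q$, a large constant $C_1$ ensures $\Phi(\Sigma_Q)\subseteq[-1,1]^{d+n}$.

Let $Z$ be the set of $(z,\eta)$ such that $z\in Q$, $\Phi(z,\eta)\in[-1,1]^{d+n}$, and some admissible $H$ satisfies $\|H-\nabla^2P(z)\|\le\lambda/2$. This set is compact and contains $\Sigma_Q$. It has bounded complexity by the Tarski–Seidenberg theorem.

Fix a point of $Z$ and a corresponding $H$, and put $M=\nabla^2P(z)+\lambda I$. Then $M\succeq L^\top L+\frac\lambda2I$. Consequently $\|LM^{-1/2}\|\le1$, and
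$$\|LM^{-1}L^\top\|\le1,\qquad\sqrt\epsilon\,\|M^{-1}L^\top\|\le\sqrt{2\epsilon/\lambda}\le h.\tag{6}$$
Moreover,
$$M^{-1}=(H+\lambda I)^{-1}\Omega,\qquad\Omega=I+(H+\lambda I-M)M^{-1},\qquad\|\Omega\|\le2.\tag{7}$$
The matrix $D\Phi$ is invertible, with
$$dz=C_1\lambda\rho\,M^{-1}\,d\Phi_1+\sqrt\epsilon\,M^{-1}L^\top\,d\Phi_2,\qquad d\eta=\sqrt\epsilon\,d\Phi_2.$$

First take $\Xi(z,\eta)=z$. By (6) and (7), the singular values of $D\Xi\,(D\Phi)^{-1}$ are bounded, after reordering, by the numbers $C\lambda\rho/(A_i+\lambda)+h$. Lemma 1 gives (i).

Next take $\Xi(z,\eta)=Lz-\eta$. Then
$$d\Xi=C_1\lambda\rho\,(LH^{-1/2})\,H^{1/2}(H+\lambda I)^{-1}\,\Omega\,d\Phi_1+\sqrt\epsilon\,(LM^{-1}L^\top-I)\,d\Phi_2,$$
and $\|LH^{-1/2}\|\le1$. The $j$th singular value is therefore at most $C\sqrt\epsilon$ times the $j$th largest of the numbers
$$1+\frac{\lambda\rho\sqrt{A_i}}{\sqrt\epsilon\,(A_i+\lambda)}.$$
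Up to a constant factor, this fraction equals $h^{-g_i(t)}$, because
$$g_i(t)=\frac r2-(r-1)t-\frac{r-2}2\tau_i+(r-2)\min\{t,\tau_i\}.\tag{8}$$
Lemma 1 with $\gamma=\sqrt\epsilon$ gives (ii). ∎

**Proposition 1 (Upper bound).** *For every $\delta>0$ and all small $\epsilon$, $\mathsf N(\epsilon)\le\epsilon^{-\theta-\delta}$.*

*Proof.* Fix an integer $B\ge2$ and consider the nested grids of sides $B^{-k}\ge h$. Apply Lemma 4(i) with $\gamma=\rho/B$. Its $i$th factor is always at most $B$. It equals one once $\rho\le h^{\tau_i}/B$, because $r\ge3$.

Multiplying over the levels, we cover the $z$-projection of $\Sigma$ by at most
$$C^kB^{2d}\,h^{-\sum_i\min\{t,\tau_i\}}$$
cubes of side $B^{-k}=h^t$. The constant $C$ does not depend on $B$, so a large $B$ gives $C^k\le h^{-\delta}$. Lemmas 3 and 4(ii) now give
$$N\le C_B\,\log^{n+d}(1/\epsilon)\,h^{-\Psi_\tau(t)-\delta}.$$
Choose $k$ so that $t$ is within $\log B/\log(1/h)$ of a minimizer of $\Psi_\tau$. Since $\Psi_\tau$ is $C$-Lipschitz and $\min_t\Psi_\tau(t)\le r\theta$, we get $h^{-\Psi_\tau(t)}\le C_B\,\epsilon^{-\theta}$. The claim follows from $h^{-\delta}=\epsilon^{-\delta/r}$. ∎

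### 4.2 A Matching Construction

We place copies of one quadratic at the points of a random Cantor-type set. The set is chosen so that the copies can be glued smoothly while their projections stay apart.

**Proposition 2 (Independently selectable basins).** *For every $\delta>0$ and all small $\epsilon$, there are $N\ge\epsilon^{-\theta+\delta}$ disjoint axis-parallel boxes $U_1,\dots,U_N\subset[0,1]^n$ with the following property. For every $J\subseteq\{1,\dots,N\}$ there is a nonnegative $f_J\in\mathcal F$ whose value function vanishes at the center of $U_j$ for each $j\in J$ and is at least $\epsilon$ outside $\bigcup_{j\in J}\operatorname{int}U_j$.*

*Proof.* Let $\tau_1\le\dots\le\tau_d$ attain the maximum in (2). Fix a large integer $T$. For small $h$, put
$$R=h^{-1/T},\qquad\rho_k=R^{-k},\qquad A_i=h^{(r-2)\tau_i},\qquad w_{k,i}=\min\{\rho_k,\ \rho_k^{r-1}/A_i\}.$$
Also put $b=\lfloor R/32\rfloor$ and $S_k=\{i:\tau_i\ge k/T\}$.

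*Step 1: a random point set.* Build a tree of depth $T$. The children of each node of depth $k-1$ are labeled by the vectors $e\in\{0,\dots,b-1\}^d$ supported on $S_k$. Give the node of depth $k$ with label $e$ the increment
$$\zeta=8\rho_ke+\xi,\qquad\xi\ \text{uniform in }\prod_i[-w_{k,i},w_{k,i}],$$
independently for all nodes. The position $a\in\mathbb R^d$ of a leaf is the sum of the increments on its path.

An increment of depth $k$ satisfies $|\zeta|_\infty\le\rho_{k-1}/4$. Thus $|a|_\infty\le1/2$, and the increments deeper than $k$ sum to at most $\rho_k/2$ in each coordinate. If the paths of two leaves $a,a'$ first differ at depth $k$, it follows that
$$|a-a'|_\infty\ge(8-2-1)\rho_k\ge\rho_k.$$
An increment of depth $k$ also satisfies $A_i|\zeta_i|\le R\rho_k^{r-1}$. For $i\in S_k$ this follows from $A_i\le\rho_k^{r-2}$, and for other $i$ from the definition of $w_{k,i}$. Summing over the depths where the two paths differ gives
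$$\max_iA_i|a_i-a_i'|\le4R\,|a-a'|^{r-1}\quad\text{for all leaves }a,a'.\tag{9}$$

*Step 2: separated projections.* For $j=1,\dots,n$ define
$$Y_j(z)=\sum_{i\equiv j\ (\mathrm{mod}\ n)}\sqrt{A_i}\,z_i.$$
Two distinct leaves *conflict* if $|Y(a)-Y(a')|_\infty\le2h^{r/2}$.

Suppose that their paths first differ at depth $k$, and put $t=k/T$. The sequence $g_1(t),\dots,g_d(t)$ is unimodal, so the maximum defining $G_\tau(t)$ is attained by a set $I$ of consecutive indices. These are distinct modulo $n$.

Condition on all randomness except the coordinates $\xi_i$, $i\in I$, at the depth-$k$ ancestor of $a$. A conflict confines each of them to an interval of length $4h^{r/2}/\sqrt{A_i}$. By (8), $\sqrt{A_i}\,w_{k,i}=h^{r/2-g_i(t)}$. The probability of a conflict is therefore at most $2^nh^{G_\tau(t)}$.

Let $N_k$ be the number of nodes of depth $k$. Then
$$N_k=b^{\sum_i\min\{k,\lfloor T\tau_i\rfloor\}}\ge c_TR^{-d}h^{-\sum_i\min\{t,\tau_i\}},\qquad N_{k-1}\ge R^{-d}N_k.$$
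At most $N_T/N_{k-1}$ leaves first differ from a given leaf at depth $k$. So the expected number of conflicts of that leaf is at most
$$C_TN_TR^{2d}\sum_{k=1}^Th^{\Psi_\tau(k/T)}\le C_TN_TR^{2d}h^{r\theta}.$$
Fix an outcome in which the average degree of the conflict graph obeys this bound. Since $G_\tau(1)=0$, we also have $N_T\ge c_TR^{-d}h^{-r\theta}$. Turán's theorem now gives a conflict-free set $\mathcal A$ of leaves with
$$N=|\mathcal A|\ge c_TR^{-2d}h^{-r\theta}.$$

*Step 3: gluing.* Let $J\subseteq\mathcal A$ be nonempty, and put $q_a(z)=\sum_iA_i(z_i-a_i)^2$. Take a Whitney partition of unity $(\varphi_\nu)$ on $\mathbb R^d\setminus J$ with associated points $a_\nu\in J$ [16, Ch. VI]. The functions $\varphi_\nu$ are nonnegative and have bounded overlap. On the support of $\varphi_\nu$, with $\varrho=\operatorname{dist}(z,J)$,
$$|z-a_\nu|\le C\varrho,\qquad|\partial^\alpha\varphi_\nu(z)|\le C\varrho^{-|\alpha|}\quad(|\alpha|\le r).$$
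Define $F=\sum_\nu\varphi_\nu q_{a_\nu}$, and set $F=0$ on $J$. Then $F\ge\min_{a\in J}q_a$. Also $F=q_a$ near each $a\in J$, so $F$ is smooth.

Let $a\in J$ be nearest to $z$, and let $z$ lie in the support of $\varphi_\nu$. The difference $q_{a_\nu}-q_a$ is affine. By (9), its gradient is $O(R\varrho^{r-1})$, and its value at $a$, hence also at $z$, is $O(R\varrho^r)$. Leibniz's rule gives
$$|\partial^\alpha(F-q_a)(z)|\le CR\,\varrho^{r-|\alpha|}\qquad(|\alpha|\le r).$$
Thus $F$ has $C^r$ norm at most $CR$ on any fixed bounded set.

*Step 4: coupling coordinates.* Put $s_j=Y_j(z)/\sqrt{A_j}$ and $x=(z_{n+1},\dots,z_d)$. The $A_i$ are nonincreasing, so this linear change of variables and its inverse have bounded norms. The conditions $|Y(z)-Y(a)|_\infty\le h^{r/2}$ define axis-parallel boxes $U_a$ in $s$-space, with half-sides at most $h$. They are disjoint for $a\in\mathcal A$.

If $s\notin\operatorname{int}U_a$, the Cauchy–Schwarz inequality gives $q_a(z)\ge h^r/d$ for every $x$. Hence $\min_xF$ vanishes at the centers of the boxes $U_a$, $a\in J$, and is at least $h^r/d$ outside their interiors.

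Rescale $[-d,d]^d$ to the unit cube and divide $F$ by $CR$. This gives $f_J\in\mathcal F$ with the required properties for $\epsilon=c\,h^{r+1/T}$. For empty $J$ take the constant $\epsilon$. Finally, choose $T$ so that $(r\theta-2d/T)/(r+1/T)>\theta-\delta$. ∎

When $J$ contains every index, each $U_j$ is an $\epsilon$-basin. Propositions 1 and 2 therefore prove the main result.

**Theorem 1 (Sharp basin exponent).** *For all fixed integers $n\ge1$, $m\ge0$ and $r\ge3$,*
$$\lim_{\epsilon\to0}\frac{\log\mathsf N(\epsilon)}{\log(1/\epsilon)}=\theta(n,m,r).$$

### 4.3 Evaluation of the Exponent

**Proposition 3 (Closed forms).**

*(a) Formula (3) holds for all $m\ge0$.*

*(b) Always $\theta\le d/r-2m/r^2$, with equality if $m\le n$.*

*(c) Always $\theta\le n/2$, with equality if and only if $m\ge n(r-1)$.*

*Proof.* Take $\tau$ in nondecreasing order. Then
$$\Psi_\tau(0)=\frac{nr}2-\frac{r-2}2\sum_{i\le n}\tau_i,\qquad\Psi_\tau(1)=\sum_{i\le d}\tau_i.\tag{10}$$
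The first identity gives $\theta\le n/2$.

(a) Let $n=1$. Put $\tau_0=-\tau_1$, and for $0\le i\le m$ put $\mu_i=(\tau_i+\tau_{i+1})/2$ and $\Delta_i=\tau_{i+1}-\tau_i$. At $t=\mu_i$, the maximum defining $G_\tau$ equals $g_{i+1}(\mu_i)\ge0$. Hence
$$E_i:=\Psi_\tau(\mu_i)=\frac r2+\sum_{j=1}^i\tau_j+(m-i)\mu_i-\frac{r-2}2\tau_{i+1},$$
and for $i\ge1$,
$$2(E_i-E_{i-1})=(m-i+1)\Delta_{i-1}-(r-2-m+i)\Delta_i.$$

Define $\tau^*$ by
$$\Delta_i=2\binom{r-2}{m-i}\Big/\sum_{j=0}^m\binom{r-1}j.$$
Then all $E_i$ are equal. Pascal's rule gives $\tau^*_{m+1}=\Delta_0/2+\Delta_1+\dots+\Delta_m=1$, so also $E_m=\Psi_{\tau^*}(1)$. The common value is $E^*=\frac r2-\frac{r-2}2\tau_1^*$, which is $r$ times the right side of (3).

Put $\mu_{m+1}=1$. On $[\mu_{i-1},\mu_i]$, the function $\Psi_{\tau^*}$ is at least $\sum_j\min\{t,\tau_j^*\}+g_i(t)$. The latter is concave and equals $E^*$ at both endpoints. Thus $r\theta\ge E^*$. If $m\ge r-1$, then $E^*=r/2$ and the proof of (a) is complete.

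Let $m\le r-2$, and suppose that $\min_t\Psi_\tau(t)>E^*$ for some $\tau$. The affine function $E_i$ has nonnegative coefficients on $\tau_1,\dots,\tau_i$ and a negative coefficient on $\tau_{i+1}$. Induction on $i$ gives $\tau_i<\tau_i^*$ for all $i\ge1$. Then $\Psi_\tau(1)<E^*$, a contradiction.

(b) By (10),
$$\min_t\Psi_\tau(t)\le\frac2r\Psi_\tau(0)+\frac{r-2}r\Psi_\tau(1)\le n+\frac{r-2}rm,$$
which is the upper bound. Concatenating two vectors $\tau$ shows that
$$\theta(n+n',m+m',r)\ge\theta(n,m,r)+\theta(n',m',r).\tag{11}$$
For $m\le n$, combine $m$ copies of $\theta(1,1,r)=2/r-2/r^2$ with $n-m$ copies of $\theta(1,0,r)=1/r$.

(c) Appending a coordinate to $\tau$ cannot decrease $\Psi_\tau$, so $\theta$ is nondecreasing in $m$. Sufficiency follows from (11) and $\theta(1,r-1,r)=1/2$.

Conversely, suppose that $\min_t\Psi_\tau(t)=nr/2$. Then (10) forces $\tau_1=\dots=\tau_n=0$. For small $t>0$ it follows that
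$$\Psi_\tau(t)\le mt+n\big(r/2-(r-1)t\big).$$
Hence $m\ge n(r-1)$. ∎

### 4.4 Model Size and Communication

**Lemma 5 (Size of a cluster).** *In Step 2(c) of Algorithm 1, at most $C_B(\rho/h)^{nr/2}$ patches suffice for each cluster.*

*Proof.* Rescale each cube of the cluster to the unit cube and divide function values by $\rho^r$. The Taylor polynomial $P$ of degree $r-1$ on a cube $Q$ then satisfies $\|f-P\|_{C^2}\le C$. In particular, $|\partial_{x_i}P|\le C$ on $\Gamma\cap Q$. Since $Q$ is rich, Lemma 2 bounds these derivatives by $C_B$ throughout $Q$. Let $\phi_Q(s)$ be the value of $P$ at the center of $Q_x$. By equivalence of norms on polynomials,
$$\|f(\cdot,x)-\phi_Q\|_{C^2}\le C_B\qquad(x\in Q_x).\tag{12}$$

Let $Q'$ be another cube of the cluster. Every subcube of the common pattern contains a point at which $v_f$ is attained in $Q$. There $\phi_Q-\phi_{Q'}\le2C_B$. It also contains a point at which $\phi_Q-\phi_{Q'}\ge-2C_B$. By continuity, it meets $\{|\phi_Q-\phi_{Q'}|\le2C_B\}$.

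The pattern has more than $C_*B^{d-1}/B^m=C_*B^{n-1}$ elements. Lemma 2 therefore bounds $\|\phi_Q-\phi_{Q'}\|_{C^2}$ by a constant depending on $B$. So (12) holds, with a larger $C_B$, for a single polynomial $\phi_Q$ and all $x$ in the cluster.

Apply Dudley's theorem to $w-\phi_Q$ with $\gamma=(h/\rho)^r$. Adding $\phi_Q$ to each resulting quadratic gives a patch that does not depend on $x$. ∎

**Proposition 4 (Size of a reduced model).** *For every $\delta>0$, all small $\epsilon$ and every $f\in\mathcal F$, there is a reduced model $\tilde v$ with $\|v_f-\tilde v\|_\infty\le\epsilon$ that has at most $\epsilon^{-\bar\theta-\delta}$ patches and can be encoded in at most $\epsilon^{-\bar\theta-\delta}$ bits.*

*Proof.* The definition of $u$ in (4) is equivalent to
$$d-u=n(1-u)+unr/2.\tag{13}$$
If $u\ge1$, then $\bar\theta=n/2$, and we apply Dudley's theorem directly to $v_f$. Otherwise run Algorithm 1 with $h^{1-u}\le\rho_0<Bh^{1-u}$.

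Every patch is at least $v_f-C\epsilon$ on its domain. Every point of $\Gamma$ lies in a cluster or in a final live cube, and there a patch is at most $v_f+C\epsilon$. The error is therefore at most $C\epsilon$.

At side $\rho$ there are at most $2^{B^n}\rho^{-n}$ clusters. By Lemma 5 and (13), the number of patches from all clusters is at most
$$C_B\sum_\rho\rho^{-n}(\rho/h)^{nr/2}\le C_B\,\rho_0^{-n}(\rho_0/h)^{nr/2}\le C_B\,h^{-(d-u)},$$
where the sum is geometric because $r>2$.

Each pass multiplies the number of live cubes by at most $C_*B^{d-1}$. For large $B$, the final number of live cubes is therefore at most
$$C_B\,\rho_0^{-d}(\rho_0/h)^{d-1+\delta}\le C_B\,h^{-(d-u)-\delta}.$$

All coefficients are bounded by a power of $1/\epsilon$, so rounding them to $O(\log(1/\epsilon))$ bits changes the model by at most $\epsilon$. Replacing $\epsilon$ by a constant multiple finishes the proof. ∎

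In particular, $\tilde v-\epsilon$ is a valid underestimator of $v_f$ with gap at most $2\epsilon$.

**Theorem 2 (Entropy and communication).** *Fix $n\ge1$, $m\ge0$, $r\ge3$ and $K\ge2$. For every $\delta>0$ and all small $\epsilon$, both $\mathsf H(\epsilon)$ and $\mathsf C(\epsilon)$ lie in $[\epsilon^{-\theta+\delta},\,\epsilon^{-\bar\theta-\delta}]$. For $n=m=1$, both are*
$$\epsilon^{-2(r-1)/r^2+o(1)},$$
*and so is the largest number of $\epsilon$-basins with disjoint interiors of the objective in (1).*

*Proof.* Proposition 4 bounds $\mathsf H$. It also bounds $\mathsf C$: each agent sends a model of accuracy $\epsilon/K$ to the first agent, who minimizes their sum.

For the lower bounds, apply Proposition 2 with $3\epsilon$ in place of $\epsilon$. Its $2^N$ value functions are pairwise at distance at least $3\epsilon$, so $\mathsf H(\epsilon)\ge N$.

Now give $f_J$ and $f_{J'}$ to two agents and the zero function to the others. If $J\cap J'\ne\emptyset$, the value of (1) is zero. Otherwise it is at least $3\epsilon$, because each point lies in at most one box. A protocol therefore decides set disjointness on $N$ elements, which requires $\Omega(N)$ bits even with randomization [18].

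For $n=m=1$, Proposition 3 and (4) give $\theta=\bar\theta=2(r-1)/r^2$. It remains to bound the number of basins of the sum from above. Replace each $v_{f_k}$ by a model of accuracy $\epsilon/(3K)$ with at most $p\le\epsilon^{-\bar\theta-\delta}$ patches.

Each patch is a continuous semialgebraic function of bounded complexity on an interval. By the Davenport–Schinzel bound [19], the lower envelope of $p$ such functions consists of $p^{1+o(1)}$ arcs. Since $K$ is fixed, the sum of the models is monotone on each open interval between $p^{1+o(1)}$ breakpoints. It cannot be monotone on an $\epsilon$-basin of the true sum. Thus each basin contains a breakpoint, and each breakpoint lies in at most two basins. ∎

## 5 Numerical Examples

The values below follow exactly from (3), (4) and Proposition 3. Table 1 shows how private variables use up smoothness when there is one coupling variable.

**Table 1.** The basin exponent $\theta(1,m,r)$.

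| | $m=0$ | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m\ge5$ |
|---|---|---|---|---|---|---|
| $r=3$ | 1/3 | 4/9 | 1/2 | 1/2 | 1/2 | 1/2 |
| $r=4$ | 1/4 | 3/8 | 13/28 | 1/2 | 1/2 | 1/2 |
| $r=6$ | 1/6 | 5/18 | 3/8 | 35/78 | 91/186 | 1/2 |

Table 2 uses the block dimensions of the test problems in [1]. Its entries are worst-case exponents for blocks of those dimensions, not measurements on the test functions.

**Table 2.** Bounds on the exponents of $\mathsf H$ and $\mathsf C$ for $r=4$.

| Block type | $(n,m)$ | Classical lower bound | $\theta$ | $\bar\theta$ | Classical upper bound |
|---|---|---|---|---|---|
| CUTEst benchmarks | (1, 1) | 1/4 | 3/8 | 3/8 | 1/2 |
| Mixed-effects estimation | (2, 1) | 1/2 | 5/8 | 2/3 | 3/4 |
| Kinetic estimation | (2, 2) | 1/2 | 3/4 | 5/6 | 1 |

## 6 Conclusion

We have determined, in every fixed dimension, the exponent of the number of box-shaped basins that survive the elimination of private variables from a smooth block. For $m\le n$, each private variable contributes the fraction $1-2/r$ of a full dimension to this exponent. Once $m\ge n(r-1)$, smoothness beyond order two no longer lowers it. The same construction gives a communication lower bound for every distributed method, however accurately its local problems are solved. With one coupling variable and one private variable per block, Algorithm 1 attains that bound up to a factor $\epsilon^{-o(1)}$.

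Two questions remain. The first is the exact entropy exponent when $1\le m<n(r-1)$ and $(n,m)\ne(1,1)$; for $n=1$ we conjecture that it is given by (3). The second is whether Theorem 1 extends to basins of arbitrary shape when $n\ge2$. Our proof uses boxes to obtain a single matrix $L$ for many basins.

## Appendix A Proofs

### A.1 Proof of Lemma 1

By (5), it suffices to show that $\operatorname{vol}_k\pi(\Xi(Z))\le C\sigma_1\cdots\sigma_k$ for every orthogonal projection $\pi$ of rank $k$.

Semialgebraic choice gives a set $Z'\subseteq Z$ of bounded complexity that $\pi\circ\Xi$ maps bijectively onto $\pi(\Xi(Z))$. In particular, $\dim Z'\le k$. Stratify $Z'$ into a bounded number of $C^1$ manifolds of bounded complexity. Strata of dimension less than $k$ have null images.

On a stratum $W$ of dimension $k$, the singular value bounds and the Cauchy–Binet formula give
$$\operatorname{Jac}(\pi\circ\Xi|_W)\le\sigma_1\cdots\sigma_k\operatorname{Jac}(\Phi|_W)\le\sigma_1\cdots\sigma_k\sum_{|I|=k}\operatorname{Jac}(\Phi_I|_W),$$
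where $\Phi_I$ consists of the coordinates of $\Phi$ indexed by $I$.

Points at which $\operatorname{Jac}(\Phi_I|_W)\ne0$ are isolated in their fibers, so each fiber contains at most $C$ of them. Since $\Phi_I(W)\subseteq[-1,1]^k$, the area formula gives $\int_W\operatorname{Jac}(\Phi_I|_W)\le C$. A second application of the area formula, to $\pi\circ\Xi$, proves the claim. ∎

### A.2 Proof of Lemma 2

The claim is immediate for constant $p$. Otherwise the set $\{p^2=a^2\}\cap[0,1]^k$ has volume zero. By (5), it meets at most $C_*B^{k-1}$ subcubes, for a constant $C_*$ independent of $a$ and $B$.

Hence some subcube meets $\{|p|\le a\}$ but not $\{p^2=a^2\}$. By connectedness, $|p|\le a$ on that whole subcube. Equivalence of norms on polynomials of degree less than $r$ gives $\|p\|_{C^2([0,1]^k)}\le C_B\,a$. ∎
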